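\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\TDD}{\mathrm{TDD}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Bayes-Optimal Change Point Detection with FDR Control in Reconfigurable Sensor Networks with Unknown Distributions}
\author{Claude}
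\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies change detection in a reconfigurable sensor network when none of the distributions is known. The sensors share an unknown pre-change distribution. Each has its own change point and its own unknown post-change distribution, and simultaneous observations may be arbitrarily dependent. There is no training sample, and no change point is ever revealed. We construct one procedure with two properties. (1) With probability at least $1-\de$, the proportion of false detections among all detections made so far never exceeds $\al$, whatever the change points and however the network is reconfigured. (2) When departing sensors are replaced by draws from an unknown prior, the long-run delay per detection is at most that of the Bayes rule that knows the prior and the pre-change distribution, at the same fixed $\al$. The second property requires only that every sensor eventually changes and that some sensors deliver two observations first. For independent sensors this delay cannot be improved. On finite alphabets, under tail and separation conditions, the regret by time $t$ is of order $t^{2/3}$ up to logarithmic factors, and this exponent is optimal. The two properties extend to compact identifiable models with dependence across time, including Markov sensors with unknown kernels.
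\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the Bayesian change detection problem of Shiryaev \cite{shiryaev}, one observes a single stream and minimizes the expected delay subject to a bound $\al$ on the probability of a false alarm. The solution uses the pre-change distribution, the post-change distribution and the prior of the change point. A large literature reduces these requirements; see \cite{gordon,mei}, and \cite{saha,bhatt} for recent methods in which both distributions are unknown. Optimality in that literature is asymptotic in the difficulty of a single detection. For example, \cite{bhatt} obtains first-order minimax optimality for late change points, where the stream itself supplies a long pre-change sample.

Many applications involve parallel streams, each with its own change point, and call for control of a compound risk such as the false discovery rate (FDR); see the survey \cite{halme}. Bayesian procedures are developed in \cite{czp,chenli,cll,lu}. Their exact optimality results \cite{chenli,lu} require a known prior, known densities and independent streams. Frequentist procedures for dependent streams are given by Dandapanthula and Ramdas \cite{dr}, who prove first-order optimality for a known Gaussian change as their error level tends to zero. Lee, Chen and Li \cite{lcl} introduce reconfigurable networks, in which sensors leave and enter adaptively. Their SHEREF procedure controls the FDR at each fixed time under general dependence.

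These guarantees appear to be costly. The threshold that SHEREF applies to the Shiryaev--Roberts statistic grows with time, and so does the evidence required by the procedure of \cite{dr} that controls the FDR at stopping times. SHEREF also needs both densities, and \cite{lcl} leaves unknown distributions as an open direction. That case is hard in a network with turnover. A sensor may deliver only a few observations before its change, or none, so no observation is known to be pre-change.

This paper shows that in the long run none of this costs any delay. A procedure that is told nothing about the distributions, the prior or the dependence can have a finite-sample frequentist guarantee at all times and still attain the exact Bayes delay. Reconfigurability is what makes this possible. Our contributions are as follows.
\begin{enumerate}
\item \textit{Error control with unknown distributions:} The cumulative false discovery proportion stays below $\al$ forever with probability $1-\de$, for adversarial change points, dependence and reconfiguration.
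\item \textit{Exact optimality:} The long-run delay attains the Bayes value. The level $\al$ is fixed, the change points need not be late, and the sample space and prior are nonparametric.
\item \textit{Optimal regret:} On finite alphabets, for light-tailed change points and changes bounded away from zero, the regret per active sensor is $t^{2/3}$ up to logarithmic factors. A lower bound of order $t^{2/3}$ holds even for independent sensors with a known pre-change distribution.
\item \textit{Dependence across time:} In any compact model with a consistent test for a change, identifiability suffices for exact optimality.
\end{enumerate}

Several ideas have precedents. Learning a Bayes rule from repeated problems is due to Robbins \cite{robbins}, and earning an error budget from discoveries is the principle of $\al$-investing \cite{foster}. Observable estimates of hidden losses are used in universal filtering with a known channel \cite{weissman}. Random exploration and the exponent $2/3$ are familiar from partial monitoring \cite{cls}. Lemma \ref{l:product} is a sequential relative of Finner's inequality \cite{finner}. Lemma \ref{l:baseline} is related to the identification of mixtures from conditionally independent coordinates \cite{hall}, and Lemma \ref{l:cert} turns the hybrid argument of cryptography \cite{gm} into an estimator. The last two lemmas are the main new tools. They bound the error of an arbitrary stopping rule from unlabeled data, validly for every configuration and tightly under every prior that we consider.

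Section \ref{s:setup} formulates the problem, and Section \ref{s:methods} describes the procedure. Section \ref{s:theory} states the results, Section \ref{s:examples} gives examples, and Section \ref{s:conclusion} discusses limitations. All proofs are in the appendices.

\section{Problem Setup}\label{s:setup}
\subsection{Reconfigurable Sensor Networks and Change Detection}
Sensors are numbered $k=1,2,\dots$ in the order of their \emph{admission}, that is, their first activation. At time $t$, each sensor in the active set $A_t$ delivers one observation in a standard Borel space $\X$. We write $X_k(a)$ for the $a$-th observation of sensor $k$.

After each round, the procedure may \emph{detect} an active sensor, which declares that it has changed. It may also \emph{retire} an active sensor without a declaration. In both cases the sensor departs permanently. Retirements are unavoidable (Example \ref{ex:necessary}), and we penalize them below. An external controller makes all other decisions. It may admit, pause, resume or abandon sensors on the basis of the entire history.

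\subsection{Change Point Models}
A \emph{model} is a family of laws $P_{\eta,\theta}$ on $\X^\infty$, measurable in $\theta$. The \emph{baseline} $\eta\in\N$ is shared by all sensors, while the \emph{type} $\theta\in\Theta$ is specific to a sensor. The type determines the change point $\tau=\tau(\theta)\in\{0,1,\dots,\infty\}$, which is the number of pre-change observations. For a prior $\Pi$ on $\Theta$, the symbols $P_{\eta,\Pi}$ and $\E_{\eta,\Pi}$ refer to one sensor with $\theta\sim\Pi$.

Our main model is the \emph{nonparametric model}
\begin{equation}\label{e:np}
\eta=F_0,\qquad \theta=(\tau,F_1),\qquad P_{\eta,\theta}=F_0^{\otimes\tau}\otimes F_1^{\otimes\infty},
\end{equation}
where $F_0$ and $F_1$ range over all distributions on $\X$.

The baseline and the types are unknown to the procedure. In the following assumptions, the \emph{history} includes the hidden types of the admitted sensors and all random choices made so far.

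\begin{assumption}\label{a:model}
There is an $\eta\in\N$ with the following property. Given the history and $A_t$, the new observation of each $k\in A_t$ has the conditional law that $P_{\eta,\theta_k}$ assigns to the next coordinate given the earlier observations of sensor $k$.
\end{assumption}

\begin{assumption}\label{a:network}\hfill
\begin{enumerate}
\item Boundedness: $|A_t|\le K$ for all $t$, for a known $K$.
\item Admission: The type $\theta_k$ is fixed when sensor $k$ is admitted, by any mechanism that may depend on the history. The procedure then draws a uniform seed $\omega_k$ independently of the history and of $\theta_k$. Simultaneous admissions are handled one at a time.
\end{enumerate}
\end{assumption}

As in \cite{lcl}, the joint law of simultaneous observations is unrestricted and may vary with the history. If sensors are not paused, change points fixed in calendar time are covered, because they determine $\tau_k=\tau(\theta_k)$ at admission. Error control uses only these two assumptions. Delay is evaluated under one more.

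\begin{assumption}[Replacement network with prior $\Pi$]\label{a:prior}
The controller admits $K$ sensors at time $1$, replaces each departing sensor at the next time, and does nothing else. Given the history before its admission, each type has law $\Pi$, where $\Pi(\tau<\infty)=1$.
\end{assumption}

Such a network has \emph{independent sensors} if the pairs $(\theta_k,X_k(\cdot))$ are i.i.d.\ and independent of the randomization of the procedure.

\subsection{False Discovery Proportion and Detection Delay}
A detection at the $a$-th observation of sensor $k$ is false if $a\le\tau_k$. Let $R_t$, $V_t$ and $W_t$ be the numbers of detections, false detections and retirements by time $t$. Fix $\al,\de\in(0,1)$. A procedure is \emph{valid} if
\begin{equation}\label{e:valid}
\PP(V_t\le\al R_t\text{ for all }t\ge1)\ge1-\de
\end{equation}
whenever Assumptions \ref{a:model} and \ref{a:network} hold. Then $\E[\sup_t V_t/(R_t\vee1)]\le\al+\de$, so the aggregated FDR of \cite{czp,lu} is controlled at every random time.

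Criterion \eqref{e:valid} differs from that of \cite{lcl}, which concerns the detections made at one fixed time, and neither implies the other. The fixed-time criterion is unsuitable as the only constraint when delay is optimized. It is met by ignoring the data and detecting all active sensors with probability $\al$ in each round. That rule has expected delay below $1/\al$, although nearly all of its detections may be false.

The total detection delay $\TDD_t$ is the number of post-change observations up to time $t$ at which the sensor was not detected. Its expectation is the TADD of \cite{lcl}.

A \emph{rule} is a finite randomized stopping time $T\ge1$ for a single sequence. Given $(\eta,\Pi)$, let $\PFA(T)=P_{\eta,\Pi}(T\le\tau)$ and $\ADD(T)=\E_{\eta,\Pi}(T-\tau-1)^+$. The \emph{Bayes delay} is
\begin{equation}
D^*=D^*(\al)=\inf\{\ADD(T):\PFA(T)\le\al\}.
\end{equation}
For a fixed $F_1$ and a geometric change point, this is the value of Shiryaev's problem. We define the regret by
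\begin{equation}
\Reg_t=(\TDD_t-D^*R_t)^++W_t.
\end{equation}
A procedure is \emph{efficient at} $(\eta,\Pi)$ if $R_t\to\infty$ and $\Reg_t/R_t\to0$ almost surely in every network that satisfies Assumptions \ref{a:model}--\ref{a:prior} with these parameters. Thus $\limsup_t\TDD_t/R_t\le D^*$, and a vanishing fraction of sensors is retired.

\section{Methods}\label{s:methods}
\subsection{Scores and Certificates}
We divide the sensors into consecutive \emph{epochs} $I_1,I_2,\dots$ with $|I_j|=K8^j$, and put $q_j=5j+\log(K/\de)$. A \emph{design} specifies the following for each $j$.
\begin{enumerate}
\item A length $L_j$, nondecreasing in $j$.
\item A finite family $\Sc_j$ of events determined by the first $L_j$ observations of a sensor, including the sure event.
\item A bound $B_j\ge\max\{L_{j+1},|\Sc_j|,q_j\}$, nondecreasing in $j$, with $\log B_j=o(j)$.
\item For each $\Cc\subset\N$, a test $\psi_{j,\Cc}\in\{0,1\}$ based on the first $L_j$ observations, with
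\begin{equation}\label{e:size}
P_{\eta,\theta}(\psi_{j,\Cc}=1)\le e^{-q_j}\qquad\text{if }\eta\in\Cc\text{ and }\tau(\theta)\ge L_j.
\end{equation}
\end{enumerate}
A \emph{score} of epoch $j$ is a function $\sum_{S\in\Sc_j}b_S1_S$ with $\sum_S|b_S|\le B_j$. A triple $(T,g,h)$, consisting of a rule $T\le L_j$ and two scores, is \emph{certified over} $\Cc$ if
\begin{equation}\label{e:cert}
\E_{\eta,\theta}\,g\ge P_{\eta,\theta}(T\le\tau),\qquad \E_{\eta,\theta}\,h\ge\E_{\eta,\theta}(T-\tau-1)^+
\qquad\text{for all }\eta\in\Cc,\ \theta\in\Theta.
\end{equation}
The scores are observable, and their means bound the two hidden losses for every type.

\subsection{Change-Point Detection Procedure}
Each sensor of $I_j$ becomes a \emph{probe} with probability $2^{-j}$. A probe is kept for $L_{j+1}$ observations, after which it is \emph{finished}.

Consider the admission of the first sensor of $I_j$, $j\ge2$. For a function $g$, let $\hat p_j(g)$ be the sum of $g(X_k)$ over the finished probes of $I_{j-1}$, divided by $K4^{j-1}$. Let $u_j$ be the number of unfinished probes of $I_{j-1}$, and put $\varepsilon_j=(3KB_j2^{j-1}+u_j)/(K4^{j-1})$. The confidence set for the baseline is
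\begin{equation}
\Cc_j=\Big\{\eta\in\N:\ \max_{S\in\Sc_j}|P_{\eta,\Pi'}(S)-\hat p_j(1_S)|\le\varepsilon_j\text{ for some prior }\Pi'\Big\}.
\end{equation}
We choose $(T_j,g_j,h_j)$ to solve, within $2^{-j}$, the problem
\begin{equation}\label{e:opt}
\text{minimize }\hat p_j(h)\quad\text{over triples certified over }\Cc_j\text{ with }\hat p_j(g)\le\al.
\end{equation}
The epoch is \emph{open} if \eqref{e:opt} is feasible. Epoch $1$ is not open, and $\Cc_1=\N$. These choices depend on finitely many integer counts, so they are measurable.

A sensor may use $T_j$ only if it is \emph{licensed}. A licensed probe $k\in I_j$ incurs the charge $c_k=2^jg_j(X_k)$, and all other sensors have $c_k=0$. Let $\bar c_k=2^jB_j$ while a licensed probe is unfinished, and $\bar c_k=c_k$ otherwise. Sensor $n\in I_j$ is licensed if the epoch is open and, at its admission,
\begin{equation}\label{e:license}
\sum_{k<n}\bar c_k+9KB_j^24^j\le\al R,
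\end{equation}
where $R$ is the current number of detections. Algorithm \ref{alg} summarizes the procedure.

\begin{algorithm}[H]
\caption{Certified Licensing with Independent Probes (CLIP).}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\al$, $\de$, $K$ and a design.
\For{each newly admitted sensor $n$, with $n\in I_j$}
\State If $n$ is the first sensor of $I_j$ and $j\ge2$, compute $\Cc_j$ and solve \eqref{e:opt}.
\State License $n$ if the epoch is open and \eqref{e:license} holds.
\State Draw $\omega_n$, which supplies the probe coin and, independently, the randomization of $T_j$.
\If{$n$ is licensed and is not a probe}
\State (\emph{Fast} sensor.) Run $T_j$ on its observations, and detect it when $T_j$ stops.
\Else
\State (\emph{Slow} sensor.) After $L_{j+1}$ observations, detect it if $\psi_{j,\Cc_j}=1$ and retire it otherwise.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

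The charges estimate from above the number of false detections among fast sensors. Slow detections are almost never false, so they restore \eqref{e:license} when it fails.

\subsection{Design for the Nonparametric Model}\label{s:design}
Fix increasing finite algebras $\Ac_j$ that generate the $\sigma$-field of $\X$, where $\Ac_j$ has $d_j\le\sqrt j$ atoms. Write $\|F-F'\|_j=\max_{A\in\Ac_j}|F(A)-F'(A)|$, and set
\[
H_j=j^2,\qquad r_j=\lceil j^2q_j\rceil,\qquad L_j=2H_j+r_j,\qquad B_j=(L_{j+1}+1)^{d_j+3}.
\]
Call observations $H_j+1,\dots,L_j$ the \emph{tail}. Besides the sure event, $\Sc_j$ contains each event that specifies the atom of $X(1)$, the atom of $X(a)$ for one $a\le H_j$, and the number of tail observations in every atom. Hence $|\Sc_j|\le(L_j+1)^{d_j+1}$, and every combination with coefficients bounded by $L_j^2$ is a score.

Let $\psi_{j,\Cc}=1$ if the empirical distribution $\hat F$ of the first $r_j$ tail observations has $\|\hat F-F\|_j>1/j$ for all $F\in\Cc$. For $r_j$ i.i.d.\ draws from any $F$, Hoeffding's inequality gives
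\begin{equation}\label{e:hoeffding}
\PP(\|\hat F-F\|_j>1/j)\le2^{d_j}e^{-2r_j/j^2}\le e^{-q_j},
\end{equation}
which proves \eqref{e:size}.

\section{Theoretical Results}\label{s:theory}
The first theorem gives error control without any prior or identifiability condition.

\begin{theorem}\label{t:valid}
For every model and every design, CLIP is valid.
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

The next theorem is our main result. The design in it depends only on $\X$, $K$ and $\de$.

\begin{theorem}\label{t:main}
In the nonparametric model, CLIP with the design of Section \ref{s:design} is efficient at every $(F_0,\Pi)$ such that
\begin{equation}\label{e:cond}
\Pi(\tau<\infty,\ F_1\ne F_0)=1\qquad\text{and}\qquad\Pi(\tau\ge2)>0.
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

No moment, density or minimum change size is assumed, and $\tau$ and $F_1$ may be dependent. The following converse shows that $D^*$ is the right benchmark, even for procedures that coordinate their decisions across sensors.

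\begin{theorem}\label{t:converse}
Consider a replacement network with independent sensors, in any model, and any procedure, which may know $(\eta,\Pi)$. Then $\liminf_t\TDD_t/R_t\ge D^*$ almost surely on the event that $R_t\to\infty$, $W_t/R_t\to0$ and $\limsup_tV_t/R_t\le\al$.
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

We next determine the rate. Call $(F_0,\Pi)$ \emph{regular} if $\X$ is finite, \eqref{e:cond} holds, $\Pi(\tau\ge a)$ decays at least exponentially in $a$, and the total variation distance between $F_1$ and $F_0$ is $\Pi$-almost surely at least some positive constant.

\begin{theorem}\label{t:rate}
Consider the nonparametric model under Assumptions \ref{a:model}--\ref{a:prior}.
\begin{enumerate}
\item For each regular $(F_0,\Pi)$, with probability at least $1-\de$, CLIP with the design of Section \ref{s:design} satisfies
\[
\Reg_t\le CKt^{2/3}\log^C(eKt/\de)\qquad\text{for all }t\ge1.
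\]
The constant $C$ does not depend on $K$, $\de$ or the dependence between sensors. Almost surely, only finitely many sensors are retired.
\item Let $\X=\{0,1\}$ and $\de\le1/5$. There are a regular $(F_0,\Pi)$ and $c>0$, depending only on $\al$, such that with independent sensors every valid procedure satisfies
\[
\liminf_{t\to\infty}\PP(\Reg_t>ct^{2/3})\ge1/2.
\]
This holds even if validity is required only for this $F_0$ and for independent sensors.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

Finally, we allow dependence across time. A model is \emph{compact} if $\N$ and $\Theta$ are compact metric spaces, $\tau(\theta)$ is continuous, and each finite-dimensional law of $P_{\eta,\theta}$ is continuous in $(\eta,\theta)$ in total variation. Fix tests satisfying \eqref{e:size}, with nondecreasing lengths $L_j\ge j$ and $\log L_j=o(j)$. We call a pair $(\eta,\Pi)$ with $\Pi(\tau<\infty)=1$
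\begin{itemize}
\item \emph{identifiable} if every $(\eta',\Pi')$ that gives the same law of $X$ has $\eta'=\eta$ and gives the same joint law of $(\tau,X)$;
\item \emph{testable} if $P_{\eta,\Pi}(\psi_{j,\Cc^{(j)}}=1)\to1$ for all sets $\Cc^{(j)}\ni\eta$ whose diameters tend to zero.
\end{itemize}

\begin{theorem}\label{t:compact}
For a compact model with such tests, there is one design under which CLIP is efficient at every identifiable and testable $(\eta,\Pi)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

\section{Examples}\label{s:examples}
We begin with dependence between sensors.

\begin{example}[An unknown common factor]
Suppose that sensor $k$ reads $Z_t+\ep_{k,t}$ at time $t$ before its change, and $Z_t+\mu_k+\ep_{k,t}$ afterwards, with $\mu_k\neq0$. The factors are i.i.d., the noise terms are i.i.d., and both are drawn independently of each other and of the history. Their laws and the shifts are unknown. This is an instance of \eqref{e:np}, so Theorems \ref{t:valid} and \ref{t:main} apply. The procedure need not be told that a factor exists.
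\end{example}

The second example has dependence both between sensors and across time.

\begin{example}[Markov sensors with unknown kernels]\label{ex:markov}
Let $\X$ be Polish, with a $\sigma$-finite reference measure of full support. Let $p_\eta(x,x')$, for $\eta$ in a compact metric space $\N$, be distinct transition densities of positive Harris recurrent chains. Assume that they are strictly positive and jointly continuous in $(\eta,x,x')$. A type is $(\tau,\zeta)\in\{1,2,\dots,\infty\}\times\N$. A sensor starts from a fixed state $X(0)$, makes $\tau$ transitions with $p_\eta$, and continues with $p_\zeta$.

This includes finite-state chains with transition probabilities bounded away from zero. It also includes Gaussian autoregressions like those simulated in \cite{lcl}, now with unknown coefficients in a compact subset of $(-1,1)$.
\end{example}

The last example explains the conditions of Theorem \ref{t:main}.

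\begin{example}[Three obstructions]\label{ex:necessary}
Let the sensors be independent, with fixed, distinct, nondegenerate Bernoulli laws $F_0$ and $F_1$. Consider the following situations.
\begin{enumerate}
\item $\Pi(\tau=0)>0$, and retirement is forbidden.
\item $\Pi(\tau=1)=\al$ and $\Pi(\tau=0)=1-\al$.
\item $\Pi(\tau=0)>\al$, and validity is required even when each sensor has its own arbitrary pre-change distribution.
\end{enumerate}
\end{example}

\begin{theorem}\label{t:examples}\hfill
\begin{enumerate}
\item In Example \ref{ex:markov}, one design makes CLIP efficient at every $(\eta,\Pi)$ with $\Pi(\tau<\infty,\zeta\ne\eta)=1$ and $\Pi(\tau\ge4)>0$.
\item In each situation of Example \ref{ex:necessary}, no procedure that is valid in the nonparametric model is efficient.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

\section{Conclusion}\label{s:conclusion}
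In a reconfigurable network, false discoveries can be controlled at all times at the exact Bayes delay, without knowledge of the distributions, the prior or the dependence. This is consistent with the theorem of \cite{dr} that a finite average run length rules out FDR control at stopping times. If no sensor ever changes, CLIP makes no detection with probability at least $1-\de$, although it keeps rotating sensors at a decreasing rate.

The results describe fundamental limits. The constants in our design make the initial slow phase very long, and we make no claim about the computational cost of \eqref{e:opt} or about performance on short horizons. A practical version is therefore an open problem. Two further questions are optimality for dependent or drifting types, and how far below $D^*$ one can go by learning the dependence between sensors.

\appendices
\section{Proof of Theoretical Results in Sections \ref{s:theory} and \ref{s:examples}}\label{app:A}
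In the analysis of CLIP, we complete the record of every admitted sensor with fictitious observations. They are drawn after the whole process has run, independently across sensors, from $P_{\eta,\theta_k}$ given the real ones. We write $X_k$ for the completed sequence and compute $c_k$ from it, so $c_k\le\bar c_k$ at all times. Sensors that are never admitted contribute zero to sums. We repeatedly use
\begin{equation}\label{e:union}
|\Sc_j|e^{-2B_j}\le e^{-q_j},\qquad K8^je^{-q_j}\le\de18^{-j}.
\end{equation}

The function $D^*(\cdot)$ is finite on $(0,1]$ because a large constant rule is feasible. It is nonincreasing, and it is convex by randomization. Hence it is locally Lipschitz on $(0,1)$, and there is a $\lambda\ge0$ such that every rule satisfies
\begin{equation}\label{e:lagrange}
\ADD(T)+\lambda\PFA(T)\ge D^*+\lambda\al.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:valid}]
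For $k\in I_j$, let $f_k$ indicate that $k$ is fast and that $T_j$, run on $X_k$, is at most $\tau_k$. Conditional means are taken given the history and $\theta_k$, just before $\omega_k$ is drawn. Consider three events for each $j$.
\begin{enumerate}
\item[(a)] If $j\ge2$, then for each $S\in\Sc_j$ the number of probes $k\in I_{j-1}$ with $X_k\in S$ is within $3KB_j2^{j-1}$ of $2^{1-j}\sum_{k\in I_{j-1}}P_{\eta,\theta_k}(S)$.
\item[(b)] On every initial segment of $I_j$, the sum of the $f_k$ and the sum of the $c_k$ are each within $3KB_j^24^j$ of the sum of their conditional means.
\item[(c)] If $\eta\in\Cc_j$, then no slow sensor of $I_j$ is falsely detected.
\end{enumerate}
Apply Lemma \ref{l:conc} to the indicators in (a), to $f_k$ and to $c_k/(2^jB_j)$, and apply \eqref{e:size} to (c). By \eqref{e:union}, the probability that one of the three events fails is at most
\[
2|\Sc_j|e^{-2B_j}+4K8^je^{-2B_j}+K8^je^{-q_j}\le6\de18^{-j}.
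\]
So with probability at least $1-\de$ they hold for all $j$. Assume this from now on.

Suppose that epoch $j\ge2$ is reached, and let $\Pi'$ be the empirical distribution of the types in $I_{j-1}$. The centering in (a) equals $K4^{j-1}P_{\eta,\Pi'}(S)$. Omitting the unfinished probes changes each count by at most $u_j$. Hence $\eta\in\Cc_j$, and by (c) only fast sensors are falsely detected.

For a licensed $k\in I_j$, the conditional mean of $c_k$ is $\E_{\eta,\theta_k}g_j$. By \eqref{e:cert}, this is at least the conditional mean of $f_k$. For an unlicensed sensor both variables vanish.

Fix $t$. If no sensor has been licensed, then $V_t=0$. Otherwise let $n\in I_j$ be the last licensed sensor admitted by time $t$. By (b) and \eqref{e:license}, with $\bar c_k$ evaluated at the admission of $n$,
\[
V_t\le1+\sum_{k<n}f_k\le1+\sum_{k<n}c_k+\sum_{i\le j}6KB_i^24^i\le\sum_{k<n}\bar c_k+9KB_j^24^j\le\al R_t.\qedhere
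\]
\end{proof}

For the efficiency proofs, fix $(\eta,\Pi)$ and define the deterministic quantities $\kappa_j=7B_j^22^{-j}$,
\begin{align*}
\N_j&=\Big\{\eta'\in\N:\max_{S\in\Sc_j}|P_{\eta',\Pi'}(S)-P_{\eta,\Pi}(S)|\le14B_j2^{-j}\text{ for some prior }\Pi'\Big\},\\
D_j&=\inf\big\{\E_{\eta,\Pi}h:(T,g,h)\text{ is certified over }\N_j,\ \E_{\eta,\Pi}g\le\al-\kappa_j\big\}.
\end{align*}
Call epoch $j\ge2$ \emph{ready} if $D_j<\infty$ and $P_{\eta,\Pi}(\psi_{j,\Cc}=1)\ge1/2$ whenever $\eta\in\Cc\subset\N_j$. By Lemma \ref{l:regret}, CLIP is efficient if all large epochs are ready and $\limsup_jD_j\le D^*$.

\begin{proof}[Proof of Theorem \ref{t:main}]
Let
\[
\pi_j=\Pi\big(\tau\ge H_j\text{ or }\|F_1-F_0\|_j\le3/j\big).
\]
By \eqref{e:cond}, $\pi_j\to0$. By Lemma \ref{l:baseline}, for large $j$ every $F\in\N_j$ has $\|F-F_0\|_j\le\rho_j$, where $\rho_j$ is a constant multiple of $\kappa_j$. Since $\kappa_j=2^{-j+o(j)}$, we have $3L_j^3\rho_j\to0$. In particular, $\rho_j\le1/j$ for large $j$, and then the triangle inequality and \eqref{e:hoeffding} give
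\begin{equation}\label{e:power}
P_{F_0,\Pi}(\psi_{j,\Cc}=0)\le\pi_j+e^{-q_j}\qquad\text{for all }\Cc\subset\N_j.
\end{equation}
Given $\ep>0$, take the rule $T\le m$ of Lemma \ref{l:approx}. For large $j$, Lemma \ref{l:cert} gives a triple $(T,g,h)$ certified over $\N_j$ with
\begin{equation}\label{e:tight}
\E_{F_0,\Pi}\,g\le\PFA(T)+\sigma_j,\qquad\E_{F_0,\Pi}\,h\le\ADD(T)+m\sigma_j,
\end{equation}
where $\sigma_j=\pi_j+2e^{-q_j}+3L_j^3\rho_j\to0$. Since $\PFA(T)<\al$, this triple is eventually feasible in the definition of $D_j$. Hence $\limsup_jD_j\le D^*+\ep$, and all large epochs are ready. Let $\ep\to0$ and apply Lemma \ref{l:regret}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:converse}]
Fix an integer $H\ge1$. For a possibly infinite randomized stopping time $N$, put
\begin{equation}\label{e:phi}
\phi=(N\wedge H-\tau-1)^++\lambda1_{(N\le\tau)}+\lambda\Pi(\tau\ge H)-D^*-\lambda\al.
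\end{equation}
This variable is bounded, and \eqref{e:lagrange} for the rule $N\wedge H$ shows that its mean is nonnegative. With $n_t=R_t+W_t$, Lemma \ref{l:slots} gives, almost surely on $\{n_t\to\infty\}$,
\[
\TDD_t+\lambda(V_t+W_t)\ge n_t\{D^*+\lambda\al-\lambda\Pi(\tau\ge H)\}-o(n_t).
\]
Divide by $R_t$, let $t\to\infty$, and then let $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}, part 1]
Here $C$ denotes constants that depend only on $\al$, $F_0$, $\Pi$ and the algebras. For $j\ge C$, the algebra $\Ac_j$ contains all subsets of $\X$ and $\pi_j\le Ce^{-j^2/C}$. Also $B_j\le q_j^C$, so $\kappa_j+\sigma_j\le Cq_j^C2^{-j}$.

Choose $J\ge2$ so that, for all $j\ge J$, these bounds and Lemmas \ref{l:baseline} and \ref{l:cert} apply and $\kappa_j+\sigma_j+\pi_j\le\al/2$. Each requirement follows from conditions of the form $j\ge C$ and $q_j^C2^{-j}\le1/C$. We may therefore take $2^J\le C\log^C(eK/\de)$.

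For $j\ge J$, take a rule whose delay is within $2^{-j}$ of optimal at level $\al-\kappa_j-\sigma_j-\pi_j$, and truncate it at $H_j$. Truncation adds at most $\pi_j$ to its PFA and does not increase its ADD. By \eqref{e:tight} with $m=H_j$ and the Lipschitz property of $D^*(\cdot)$,
\[
D_j\le D^*+Cq_j^C2^{-j}.
\]
By \eqref{e:power}, these epochs are ready. At most $Kt$ sensors are admitted by time $t$, so the current epoch has $8^{j-1}\le t$. Lemma \ref{l:regret} now gives the stated bound.

The proof of that lemma also shows that, almost surely, $\Cc_j\subset\N_j$ for all large $j$. By \eqref{e:power}, the expected number of retirements in epochs $j\ge J$ with this property is at most $\sum_jK8^j(\pi_j+e^{-q_j})<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}, part 2]
\emph{Two priors.} Let $F_0$ be Bernoulli$(1/2)$, and identify $F_1$ with its parameter. Put
\[
(p_1,\dots,p_4)=(\tfrac16,\tfrac13,\tfrac23,\tfrac56),\qquad(b_1,\dots,b_4)=(-\tfrac16,\tfrac23,\tfrac23,-\tfrac16).
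\]
Every polynomial $f$ of degree at most three satisfies $f(1/2)=\sum_ib_if(p_i)$.

Under $\Pi_0$, let $\tau=2$ with probability $(1+\al)/2$ and $\tau=0$ otherwise, and let $F_1$ be independently uniform on the $p_i$. This prior is regular, and $D^*\le2$. The first observation is independent of $\tau$, so a feasible rule has $\PP(T=1)\le2\al/(1+\al)<1$, also conditionally on $\tau=0$. Hence $D^*>0$. Applying \eqref{e:lagrange} to $T\equiv1$ gives $\lambda>0$.

For large $t$, let $\ep=t^{-1/3}$. Obtain $\Pi_\ep$ from $\Pi_0$ by adding mass $\ep$ at the type $(3,p_1)$ and subtracting mass $\ep b_i$ at $(0,p_i)$ for each $i$. By the interpolation identity, the first three observations of a sensor have the same law under both priors. Write $\PP_0$ and $\PP_\ep$ for the laws of the two networks.

Let $\varpi_\ep(x_1,\dots,x_a)$ be the posterior probability of $\{\tau\ge a\}$ under $\Pi_\ep$. For $a\le3$, the perturbation adds $\ep2^{-a}$ to its numerator and leaves its denominator unchanged, so $\varpi_\ep\ge\varpi_0+\ep/8$. For $a\ge4$, both posteriors vanish.

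Let $n_t=R_t+W_t$, and let $Q_t$ count the sensors that have delivered at least four observations. Let $U_t\le V_t+W_t$ count the sensors that have departed while pre-change. Let $\tilde U_t$ be the sum of $\varpi_0$ over the records of all departed sensors.

At any stopping time, the pre-change indicator minus its posterior probability has mean zero, with both set to zero if the time is infinite. Apply Lemma \ref{l:slots}, with $p=1/t$, to this difference, to its negative, and to \eqref{e:phi} with $H=3$. With probability $1-o(1)$,
\begin{align}
|U_t-\tilde U_t|=o(t^{2/3}),\qquad Q_t+\lambda(\al n_t-U_t)&\le\Reg_t+o(t^{2/3})&&\text{under }\PP_0,\label{e:null}\\
\tilde U_t+\ep(n_t-Q_t)/8&\le U_t+o(t^{2/3})&&\text{under }\PP_\ep.\label{e:alt}
\end{align}
The term $Q_t$ appears in \eqref{e:null} because $\tau\le2$ under $\Pi_0$. A sensor with four observations therefore has at least one unit of delay that \eqref{e:phi} does not count.

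\emph{An observable event.} Put $z=ct^{2/3}$ and $C_1=3+\lambda+2/\lambda$, and define
\[
\mathcal O=\{n_t\ge Kt/6,\ \ Q_t\le C_1z,\ \ W_t\le z,\ \ \tilde U_t\ge\al n_t-C_1z\}.
\]
Under $\PP_0$, suppose that $\Reg_t\le z$, that $V_t\le\al R_t$, and that \eqref{e:null} holds. Counting observations gives $Kt\le2(n_t+K)+n_t+\TDD_t\le5n_t+2K+z$. Moreover $U_t\le\al n_t+z$, so \eqref{e:null} gives $Q_t\le(2+\lambda)z$ and $U_t\ge\al n_t-2z/\lambda$ for large $t$. Thus $\mathcal O$ occurs, and
\[
\PP_0(\mathcal O)\ge\PP_0(\Reg_t\le z)-\de-o(1).
\]
Under $\PP_\ep$, the event $\mathcal O$ and \eqref{e:alt} imply
\[
V_t\ge U_t-W_t\ge\al n_t+\{K/48-(C_1+1)c-o(1)\}t^{2/3}.
\]
If $c<1/(48(C_1+1))$, this exceeds $\al R_t$ for large $t$. Validity gives $\PP_\ep(\mathcal O)\le\de+o(1)$.

\emph{Change of measure.} Each perturbed type has a path law bounded by a constant multiple of $P_{F_0,\Pi_0}$. So the likelihood ratio of the two path laws is uniformly $1+O(\ep)$. The first three observations have the same law, so the conditional laws of the remaining path have Kullback--Leibler divergence at most $C_2\ep^2$, where $C_2$ depends only on $\al$.

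Enlarge the record of the network by generating the whole remaining path of a sensor when its fourth observation is requested. Stop at time $t$, or earlier if the number of such sensors exceeds $C_1z$. The stopped record determines $\mathcal O$. At most $C_1z+K$ remaining paths are generated, and every other step has the same conditional law in both networks. The chain rule bounds the total divergence by $C_2\ep^2(C_1z+K)=C_1C_2c+o(1)$. By Pinsker's inequality,
\[
\limsup_t\PP_0(\Reg_t\le ct^{2/3})\le2\de+\sqrt{C_1C_2c/2},
\]
which is at most $1/2$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:compact}]
Let $m_j$ be the largest $m$ with $m^m\le j$. Let $\Sc_j$ consist of the sure event and the at most $j$ atoms of $\Ac_{m_j}^{\otimes m_j}$, and put $B_j=\max\{L_{j+1},q_j^2\}$. Call a function \emph{simple} if it is $\Ac_m^{\otimes m}$-measurable for some $m$. Each simple function is a score for all large $j$.

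We first show that $\N_j$ shrinks to $\eta$. Take $\eta_j\in\N_j$ with corresponding priors $\Pi_j$. By compactness, every subsequence has a further subsequence along which $\eta_j\to\eta'$ and $\Pi_j\to\Pi'$ weakly. For a simple $g$ and large $j$, we have $|\E_{\eta_j,\Pi_j}g-\E_{\eta,\Pi}g|\le2\kappa_j\to0$. Uniform continuity gives $\E_{\eta',\Pi'}g=\E_{\eta,\Pi}g$. The two laws of $X$ thus agree, so $\eta'=\eta$. Testability now gives the power required for readiness.

Take $T$ from Lemma \ref{l:approx}. Let $\ell(\theta)$ be either $P_{\eta,\theta}(T\le\tau)$ or $\E_{\eta,\theta}(T-\tau-1)^+$. Since $T$ is bounded, these are jointly continuous in $(\eta,\theta)$. Let $\mathcal V\subset C(\Theta)$ be the space of functions $\theta\mapsto\E_{\eta,\theta}g$ with $g$ simple. It contains the constants. Define the sublinear functional
\[
\Phi(f)=\inf\Big\{\int v\,d\Pi:\ v\in\mathcal V,\ v\ge f\Big\},\qquad f\in C(\Theta).
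\]
By the Hahn--Banach theorem, some linear functional is dominated by $\Phi$ and equals $\Phi$ at $\ell$. It is positive, because $\Phi(f)\le0$ for $f\le0$. It agrees with $\Pi$ on $\mathcal V$, because $\Phi(\pm v)=\pm\int v\,d\Pi$. By the Riesz theorem, it is a prior $\Pi'$ that gives the same law of $X$ as $\Pi$. Identifiability yields $\Phi(\ell)=\int\ell\,d\Pi'=\int\ell\,d\Pi$.

Consequently, for any $\ep'>0$ there is a simple $g$ with $\E_{\eta,\theta}g\ge\ell(\theta)+\ep'$ for all $\theta$ and $\E_{\eta,\Pi}g\le\int\ell\,d\Pi+2\ep'$. By uniform continuity, the corresponding inequality in \eqref{e:cert} holds on a neighborhood of $\eta$, and hence over $\N_j$ for large $j$. Apply this to both losses with $2\ep'<\al-\PFA(T)$. We obtain $\limsup_jD_j\le\ADD(T)+2\ep'$, and therefore $\limsup_jD_j\le D^*$. Lemma \ref{l:regret} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:examples}]
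For part 1, the model is compact by Scheff\'e's lemma. We check the two conditions of Theorem \ref{t:compact}.

\emph{Testability.} Let $L_j=\lceil4j^2q_j\rceil$, and let $\psi_{j,\Cc}=1$ when
\[
\inf_{\eta'\in\Cc}\ \max_{A,A'\in\Ac_j}\bigg|\frac1{L_j}\sum_{a=1}^{L_j}1_A(X(a-1))\big\{1_{A'}(X(a))-p_{\eta'}(X(a-1),A')\big\}\bigg|>\frac1j.
\]
Azuma's inequality bounds the size by $2\cdot4^je^{-2q_j}\le e^{-q_j}$.

Fix a type with $\tau<\infty$ and $\zeta\ne\eta$. The invariant law of $p_\zeta$ is equivalent to the reference measure. By the ergodic theorem, the displayed average at $\eta'=\eta$ therefore has a nonzero limit for some fixed $A,A'$. Over a neighborhood of $\eta$, the average changes by at most the average of $\sup_{\eta'}|p_{\eta'}(X(a-1),A')-p_\eta(X(a-1),A')|$. The ergodic limit of this quantity tends to zero as the neighborhood shrinks, by dominated convergence. So the test eventually rejects almost surely. Integrating over $\Pi$ proves testability.

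\emph{Identifiability.} Suppose that $(\eta',\Pi')$ gives the same law of $X$. Under $\Pi'$, we may set $\zeta=\eta'$ on $\{\tau=\infty\}$. Under both priors, $\zeta$ is then the same measurable function of the limiting frequencies of consecutive pairs. So the laws of $\zeta$ agree, and for almost every $\zeta$ so do the conditional densities $f_n$ of the first $n$ observations. These densities are continuous, so they agree everywhere.

Put $s_n=\Pi(\tau\ge n\mid\zeta)$. For $n\ge2$,
\begin{equation}\label{e:increment}
f_n-f_{n-1}\,p_\zeta(x_{n-1},x_n)=s_nf_1(x_1)\,(p_\eta-p_\zeta)(x_{n-1},x_n)\prod_{i=2}^{n-1}p_\eta(x_{i-1},x_i).
\end{equation}
The same identity holds with $\eta'$ and $s_n'=\Pi'(\tau\ge n\mid\zeta)$.

Choose $\zeta\ne\eta$ with $s_4>0$, and $(u,v)$ with $p_\eta(u,v)\ne p_\zeta(u,v)$. Set $(x_{n-1},x_n)=(u,v)$. The case $n=3$ gives $p_{\eta'}(y,u)=c\,p_\eta(y,u)$ for all $y$, for some $c>0$. The case $n=4$ gives $p_{\eta'}(x,y)p_{\eta'}(y,u)=c'p_\eta(x,y)p_\eta(y,u)$ for all $x,y$. Thus $p_{\eta'}$ is a constant multiple of $p_\eta$, and $\eta'=\eta$. Now \eqref{e:increment} gives $s_n=s_n'$ for all $n\ge2$ and almost every $\zeta$. Hence $\Pi'=\Pi$.

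For part 2, we treat the three situations in turn.
\begin{enumerate}
\item With positive probability, all $K$ initial sensors have $\tau=0$. Their data then have the law of sensors with baseline $F_1$ that never change. By validity, with conditional probability at least $1-\de$ none is ever detected. Without retirement, $R_t=0$ forever.
\item Here $D^*=0$. The same data arise with baseline $\al F_0+(1-\al)F_1$ and $\tau\equiv1$. So with probability at least $1-\de$, at most $\al R_t$ detections occur at a first observation, for all $t$. The posterior probability of $\tau=0$ given $X(1)$ is at least some $c>0$. If $R_t\to\infty$ and $W_t=o(R_t)$, Lemma \ref{l:slots} with $\phi=1_{(N\ge2)}(1_{(\tau=0)}-c)$ gives $\liminf_t\TDD_t/R_t\ge c(1-\al)>0$ on that event.
\item Relabel each sensor with $\tau=0$ as one with baseline $F_1$ that never changes. The data are unchanged. An efficient procedure detects all but a vanishing fraction of the admitted sensors. Under the new labels, $\liminf_tV_t/R_t\ge\Pi(\tau=0)>\al$ almost surely, which contradicts validity.\qedhere
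\end{enumerate}
\end{proof}

\section{Supporting Lemmas}\label{app:B}
The first two lemmas handle dependence and reconfiguration. They are used with two conventions. Under Assumptions \ref{a:model} and \ref{a:network}, let $\Gc_k$ be the history just before $\omega_k$ is drawn, so that it contains $\theta_k$. When Assumption \ref{a:prior} also holds, $\Gc_k$ may instead be the history just before $\theta_k$ is drawn.

A \emph{sensor variable} is obtained by applying a bounded function, selected on the basis of $\Gc_k$, to $\theta_k$, $\omega_k$ and a fixed finite number of coordinates of $X_k$.

\begin{lemma}\label{l:product}
Given $\Gc_k$, $\theta_k$ and $\omega_k$, the sequence $X_k$ has law $P_{\eta,\theta_k}$. Let $I$ be finite and deterministic, and let $e_k>0$, $k\in I$, be sensor variables with $\E[e_k\mid\Gc_k]\le1$. Put $e_k=1$ if $k$ is never admitted. Then $\E\prod_{k\in I}e_k^{1/K}\le1$.
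\end{lemma}
\begin{proof}
Split each time into at most $K$ admissions followed by a round of observations. Let $M_k=1$ until $\omega_k$ is drawn. Afterwards, let $M_k$ be the integral of $e_k$ over the unobserved coordinates under $P_{\eta,\theta_k}$, given the observed ones.

From then on $M_k$ is a martingale by Assumption \ref{a:model}, and it is eventually constant. Its final value is the conditional mean of $e_k$ given the entire real process. This holds for every bounded function in place of $e_k$, which proves the first claim.

At an admission, only one $M_k$ moves, and the new value of $M_k^{1/K}$ has conditional mean at most one by Jensen's inequality. In a round of observations, the new values $M_k'$ satisfy
\[
\prod_{k\in I\cap A_t}\Big(\frac{M_k'}{M_k}\Big)^{1/K}\le\frac1K\Big\{\sum_{k\in I\cap A_t}\frac{M_k'}{M_k}+K-|I\cap A_t|\Big\}
\]
by the inequality of arithmetic and geometric means. The right side has conditional mean one, whatever the joint law. So $\prod_kM_k^{1/K}$ is a nonnegative supermartingale, and its limit has mean at most one. Given the real process, the completions are independent. By Jensen's inequality, the conditional mean of $\prod_ke_k^{1/K}$ is at most that limit.
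\end{proof}

\begin{lemma}\label{l:conc}
Let $I\subset I_i$ be deterministic, and let $\xi_k$ be sensor variables with $|\xi_k|\le1$. For any $j$, with probability at least $1-2e^{-2B_j}$,
\[
\Big|\sum_{k\in I}(\xi_k-\E[\xi_k\mid\Gc_k])\Big|\le3KB_j4^i.
\]
If $\xi_k=0$ whenever $k$ is not a probe, then $4^i$ can be replaced by $2^i$.
\end{lemma}
\begin{proof}
Let $v=1$ in the first case and $v=2^{-i}$ in the second, so that $\E[\xi_k^2\mid\Gc_k]\le v$. Take $s=\pm2^{-i}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, Lemma \ref{l:product} applies to
\[
e_k=\exp\{s(\xi_k-\E[\xi_k\mid\Gc_k])-s^2v\}.
\]
Markov's inequality gives $\PP(\sum_k\log e_k>2KB_j)\le e^{-2B_j}$. Outside these two events, the absolute deviation is at most $vK4^i+2KB_j2^i$.
\end{proof}

The next lemma shows that few sensors are slow.

\begin{lemma}\label{l:regret}
Suppose that Assumptions \ref{a:model}--\ref{a:prior} hold and that all epochs from $J\ge2$ on are ready. With probability at least $1-10\de18^{-J}$, for every $t$,
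\[
\Reg_t\le CK\Big\{B_j^3(16^J+4^j)+\sum_{i=J}^j8^i(D_i-D^*)^+\Big\}.
\]
Here $j$ is the epoch of the last sensor admitted by time $t$, and $C$ depends only on $\al$ and $D^*$. If also $\limsup_jD_j\le D^*$, then CLIP is efficient.
\end{lemma}
\begin{proof}
We use the second convention for $\Gc_k$. For each $i\ge J$, apply Lemma \ref{l:conc}, with $B_i$, to the probe counts in $I_{i-1}$ of all $S\in\Sc_i$. Apply it also, after rescaling, on every initial segment of $I_i$ to four variables:
\begin{itemize}
\item the probe indicator;
\item the indicator that the sensor is unlicensed and has $\psi_{i,\Cc_i}=0$;
\item the charge $c_k$;
\item the delay $(T_i-\tau_k-1)^+$ if the sensor is fast, and zero otherwise.
\end{itemize}
By \eqref{e:union}, all these bounds hold except with probability $\sum_{i\ge J}9\de18^{-i}\le10\de18^{-J}$. Assume that they hold.

In a replacement network $u_i\le K$, so $|\hat p_i(1_S)-P_{\eta,\Pi}(S)|\le\varepsilon_i\le7B_i2^{-i}$. Therefore $\eta\in\Cc_i\subset\N_i$, and $|\hat p_i(g)-\E_{\eta,\Pi}g|\le\kappa_i$ for every score. Each triple in the definition of $D_i$ is feasible in \eqref{e:opt}. Hence epoch $i$ is open, and
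\begin{equation}\label{e:chosen}
\E_{\eta,\Pi}g_i\le\al+\kappa_i,\qquad\ADD(T_i)\le\E_{\eta,\Pi}h_i\le D_i+3\kappa_i.
\end{equation}

Put $\Lambda=KB_j^2(16^J+4^j)$. The epochs before $J$ contain at most $K8^J$ sensors. Each of those admitted so far has charge at most $2^JB_j$ and delay at most $B_j$, so they contribute $O(\Lambda)$ to each sum below. The deviations and $\sum_{i\le j}K8^i\kappa_i$ are also $O(\Lambda)$.

Among the first $n$ sensors admitted by time $t$, let $\nu(n)$ be the number that are unlicensed. By readiness and \eqref{e:chosen}, these $n$ sensors satisfy
\begin{align}
\#\{\text{probes}\}&=O(\Lambda),\qquad\#\{\text{ever retired}\}\le\nu(n)/2+O(\Lambda),\label{e:counts}\\
\sum_{k\le n}c_k&\le\al(n-\nu(n))+O(\Lambda),\label{e:charges}\\
\text{total delay of fast sensors}&\le nD^*+K\sum_{i=J}^j8^i(D_i-D^*)^++O(\Lambda).\label{e:fast}
\end{align}

Let $n+1$ be the last unlicensed sensor admitted by time $t$. If it precedes epoch $J$, then $\nu(n)\le K8^J$. Otherwise \eqref{e:license} failed at its admission. At that moment at most $K$ earlier sensors had not departed, so $\sum_{k\le n}(\bar c_k-c_k)\le2K2^jB_j$. By \eqref{e:counts} and \eqref{e:charges},
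\[
\al\{n-K-\nu(n)/2-O(\Lambda)\}\le\al R<\al\{n-\nu(n)\}+O(\Lambda).
\]
So $\nu(n)=O(\Lambda)$ in both cases.

There are thus $O(\Lambda)$ slow sensors. Each has delay at most $B_j$, and only slow sensors are retired. The number of admitted sensors is at most $R_t+W_t+K$. Together with \eqref{e:fast}, this proves the bound.

Every sensor departs after finitely many observations, so $j\to\infty$ as $t\to\infty$. If $\limsup_jD_j\le D^*$, the bound is $o(8^j)$, while $R_t\ge K8^{j-1}-W_t-K$. Hence $R_t\to\infty$ and $\Reg_t/R_t\to0$ with probability at least $1-10\de18^{-J}$. Let $J\to\infty$.
\end{proof}

\begin{lemma}\label{l:approx}
For each $\ep>0$, there are an integer $m$ and a rule $T\le m$ with $\PFA(T)<\al$ and $\ADD(T)\le D^*+\ep$ that uses the observations only through their atoms in $\Ac_m$.
\end{lemma}
\begin{proof}
By continuity of $D^*(\cdot)$, some rule has PFA below $\al$ and ADD at most $D^*+\ep/2$. Since $\Pi(\tau<\infty)=1$, truncation at a large $H$ preserves both inequalities. Represent the truncated rule by its conditional probabilities of stopping at steps $a<H$. Replace each by its conditional expectation given $\Ac_m^{\otimes a}$ under $P_{\eta,\Pi}$. These converge in $L^1$ as $m\to\infty$. When the two rules use the same uniform variables, they therefore differ with vanishing probability. Both losses are bounded, so a large $m\ge H$ suffices.
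\end{proof}

The next two lemmas concern the design of Section \ref{s:design}. We omit the index $j$ from $H$, $r$ and $L$, and write $Y_1,\dots,Y_{r+H}$ for the tail in uniformly random order. Averaging over this order preserves expectations. It turns a function of the atoms of the $Y_i$ into a function of the tail counts.

The first lemma rests on a simple fact. If the later observations of a sensor are not identically distributed, then its first observation is pre-change.

\begin{lemma}\label{l:baseline}
Under \eqref{e:cond}, there are $j_0$ and $C_0$, depending only on $F_0$, $\Pi$ and the algebras, such that $\|F-F_0\|_j\le\rho_j:=C_0\kappa_j$ for all $j\ge j_0$ and $F\in\N_j$.
\end{lemma}
\begin{proof}
For $j\ge2$ and $A,A'\in\Ac_j$, let $Z$ be the average over the random order of
\[
\{1_A(Y_1)-1_A(X(2))\}1_{A'}(Y_2).
\]
Then $Z$ is a score, and so is $Z1_{A''}(X(1))$ for each $A''\in\Ac_j$. For every baseline $F$ and every type,
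\begin{equation}\label{e:arrow}
\E_{F,\theta}[Z1_{A''}(X(1))]=F(A'')\,\E_{F,\theta}Z.
\end{equation}
Indeed, $X(1)$ is independent of $Z$. If $\tau\ge1$, it has law $F$. If $\tau=0$, all observations are i.i.d., so $Z$ has mean zero and both sides vanish.

The mean $\E_{F_0,\Pi}Z$ is within $2\Pi(\tau>H)$ of
\[
z(A,A')=\int1_{(\tau\ge2)}\{F_1(A)-F_0(A)\}F_1(A')\,d\Pi.
\]
Moreover,
\[
z(A,A)-F_0(A)z(A,\X)=\int1_{(\tau\ge2)}\{F_1(A)-F_0(A)\}^2\,d\Pi.
\]
By \eqref{e:cond}, this is positive for some $A$ in the countable generating algebra $\bigcup_j\Ac_j$. We can thus fix $A,A'$ with $z=z(A,A')\ne0$. Then $|\E_{F_0,\Pi}Z|\ge|z|/2$ for large $j$.

Let $F\in\N_j$, with corresponding prior $\Pi'$. The means of any score under $(F,\Pi')$ and $(F_0,\Pi)$ differ by at most $2\kappa_j$. Apply this to the two scores above, and integrate \eqref{e:arrow} over both priors. This gives $|F(A'')-F_0(A'')|\,|\E_{F_0,\Pi}Z|\le4\kappa_j$. Take $C_0=8/|z|$.
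\end{proof}

The second lemma estimates a hidden loss without knowledge of the change point or the post-change distribution. Its bias is nonnegative for every type, including arbitrarily small changes.

\begin{lemma}\label{l:cert}
Let $j\ge j_0$ and $3L^3\rho_j\le1$. Let $T\le m\le H$ be a rule that uses the observations only through their atoms in $\Ac_j$. Then some triple $(T,g,h)$ is certified over $\N_j$ and satisfies \eqref{e:tight}.
\end{lemma}
\begin{proof}
Let $\Psi(y_1,\dots,y_r)$ indicate that the empirical distribution of its arguments is at $\|\cdot\|_j$-distance more than $1/j$ from $F_0$. Let $\Psi_i(y_{i+1},\dots,y_r)$ be its integral over the first $i$ arguments under $F_0^{\otimes i}$, with $\Psi_0=\Psi$. Define
\[
G(x,y)=\sum_{i=1}^r\big\{\Psi_{i-1}(x,y_{i+1},\dots,y_r)-\Psi_i(y_{i+1},\dots,y_r)\big\}.
\]
Then $|G|\le r$, and $\int G(x,y)F_0(dx)=0$ for every $y$. If $x,y_1,\dots,y_r$ are i.i.d.\ from $F_1$, the expectations of the summands telescope. The mean of $G$ is then
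\[
\gamma(F_1)=\int\Psi\,dF_1^{\otimes r}-\int\Psi\,dF_0^{\otimes r}\le1.
\]

Consider either of the $[0,1]$-valued losses $1_{(T\le\tau)}$ and $(T-\tau-1)^+/m$. Let $\ell(\theta)$ be its mean under $P_{F_0,\theta}$. For $0\le a<H$ and $w\in\X^H$, let $\ell_a(w)$ be its mean when $\tau=a$ and the data are $a$ independent draws from $F_0$ followed by $w$. Put $\ell_H=1$. With $Y'=(Y_1,\dots,Y_r)$ and $Y''=(Y_{r+1},\dots,Y_{r+H})$, let $s$ be the average over the random order of
\[
1-\sum_{a=1}^HG(X(a),Y')\{\ell_a(Y'')-\ell_{a-1}(Y'')\}.
\]

We compute its mean under $P_{F_0,\theta}$. A term with $a\le\tau$ has mean zero, since $X(a)$ has law $F_0$ and is independent of the tail. If $\tau\ge H$, this covers all terms. If $\tau<H$, then $Y'$, $Y''$ and the $X(a)$ with $\tau<a\le H$ consist of i.i.d.\ draws from $F_1$. The remaining terms then have total mean $\gamma(F_1)\{1-\E\ell_\tau(Y'')\}=\gamma(F_1)\{1-\ell(\theta)\}$.

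With $\gamma_\theta=\gamma(F_1)1_{(\tau<H)}\le1$, both cases give
\[
\E_{F_0,\theta}\,s=\ell(\theta)+(1-\gamma_\theta)\{1-\ell(\theta)\}\in\big[\ell(\theta),\ \ell(\theta)+1-\gamma_\theta\big].
\]
By \eqref{e:hoeffding}, $\gamma_\theta\ge-e^{-q_j}$ always, and $\gamma_\theta\ge1-2e^{-q_j}$ if $\tau<H$ and $\|F_1-F_0\|_j>3/j$. Hence $\int(1-\gamma_\theta)\,d\Pi\le\pi_j+2e^{-q_j}$.

Now let $F\in\N_j$. By Lemma \ref{l:baseline}, replacing $F_0$ by $F$ changes the law of the atoms of the first $L$ observations by at most $L\rho_j$ in total variation, for every type. Since $|s|\le1+Hr\le L^2$, the mean of $s$ changes by at most $2L^3\rho_j$. The mean of the loss changes by at most $L\rho_j$. So the mean of $s+3L^3\rho_j$ dominates that of the loss for all $F\in\N_j$ and all types.

Let $g$ be this function for the first loss, and let $h$ be $m$ times this function for the second. Their coefficients on $\Sc_j$ are at most $Hr\le L^2$ in absolute value, so both are scores. They satisfy \eqref{e:cert} and \eqref{e:tight}.
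\end{proof}

The last lemma is used in the lower bounds.

\begin{lemma}\label{l:slots}
Consider any procedure in a replacement network with independent sensors. Let $N_k$ be the total number of observations of sensor $k$, and let $n_t=R_t+W_t$. Let $\phi$ be a function of a type, a length $N$ and the first $N$ observations, with $|\phi|\le b$. Suppose that $\E_{\eta,\Pi}\phi\ge0$ whenever $N$ is a possibly infinite randomized stopping time. Then for $p\in(0,1)$, with probability at least $1-p$, for all $t$ with $n_t\ge1$,
\[
\sum_{k\text{ departed by }t}\phi(\theta_k,N_k,X_k)\ge-b\sqrt{2Kn_t\log(2Kn_t^2/p)}.
\]
\end{lemma}
\begin{proof}
Fix the randomization of the procedure and the types and sequences of all sensors other than $k$. These are independent of $(\theta_k,X_k)$ and determine the history before $k$ is admitted. Given them, $N_k$ is a stopping time of $X_k$. So the $k$-th term has a nonnegative mean given the history before admission.

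Arrange the sensors in $K$ lines, with each replacement following the sensor that it replaces. Pad a finite line with zero terms. Within a line, all earlier terms are determined before the next admission. By the Azuma--Hoeffding inequality, the first $m$ terms of a line sum to less than $-b\sqrt{2m\log(2Km^2/p)}$ with probability at most $p/(2Km^2)$. Take a union bound over the lines and $m$. The departed sensors form initial segments of total length $n_t$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\end{document}
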